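\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hx}{\hat{\mathbf{x}}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\be}{\boldsymbol{\epsilon}}

\begin{document}

\title{A short proof of the block sparse recovery bounds based on $q$-ratio block constrained minimal singular values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Zhou and Yu used the $q$-ratio block constrained minimal singular value (BCMSV) to bound the errors of block Basis Pursuit (BBP), the block Dantzig selector (BDS) and the group lasso. Their main result consists of twelve inequalities, covering three programs, two mixed norms, and both block sparse and block compressible signals. We prove all twelve by one short argument, which follows a single number: the amount by which the error cancels the signal. The solution is compared only with the true signal, so the subgradient analysis of the earlier proofs is not needed. The bounds therefore hold for every feasible point whose objective value is at most that of the true signal. In addition, the noise terms for the group lasso become smaller by the factor $1-\kappa$, where $\kappa$ is the ratio of the noise level to the penalty parameter.
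\end{abstract}

\noindent\textbf{Keywords:} Compressive sensing; Block sparsity; Constrained minimal singular value; Group lasso

\section{Introduction}

In compressive sensing, a signal $\bx\in\mathbb{R}^N$ that is sparse, or nearly so, has to be estimated from
\begin{align}
\by=A\bx+\be, \label{model}
\end{align}
where the matrix $A\in\mathbb{R}^{m\times N}$ typically has far fewer rows than columns and $\be$ is noise. The classical guarantees assume a null space property or a restricted isometry property \cite{FR}. Tang and Nehorai \cite{TN1} worked instead with the $\ell_1$-constrained minimal singular value (CMSV), and bounded the $\ell_2$ errors of Basis Pursuit, the Dantzig selector and the lasso. The closely related robust width property gives $\ell_2$ bounds for compressible signals in a general Hilbert space setting. This was shown by Cahill and Mixon \cite{CM} for Basis Pursuit and by Zhang \cite{Zh} for the other two programs. Zhou and Yu \cite{ZY1} treated every $q\in(1,\infty]$ through the $q$-ratio CMSV, and gave a second, geometric proof for Basis Pursuit in \cite{ZY2}.

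For signals whose non-zero entries are grouped in blocks, bounds of this kind appear in \cite{TN2}. Wang, Zhou and Yu \cite{WZY} introduced the $q$-ratio BCMSV and obtained mixed $\ell_2/\ell_q$ and mixed $\ell_2/\ell_1$ bounds for the BBP, the BDS and the group lasso. These bounds, Theorems 1 and 2 of \cite{WZY}, are the main result of that paper and the subject of this one. The proofs in \cite{Zh,ZY1,WZY} analyze the (group) lasso twice: a comparison of objective values shows that the error is nearly sparse, and the subgradient optimality condition then bounds its image under $A$. We show that the first analysis contains everything that is needed. Our starting point is a blockwise inequality used by Lounici, Pontil, Tsybakov and van de Geer \cite{LPTG} under a restricted eigenvalue condition.

The contribution has three parts: (i) one self-contained proof of both theorems for all three programs, using only the triangle, Cauchy--Schwarz and H\"older inequalities; (ii) smaller constants for the group lasso; (iii) validity of the bounds for points that need not be minimizers.

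Section 2 fixes the notation and introduces the block cancellation. Section 3 states the error bounds, Section 4 compares the argument with the earlier ones, and Section 5 concludes. The complete proofs are in the Appendix.

\section{$q$-ratio BCMSV and block cancellation - definition and property}

Let $N=np$, and split each $\bz\in\mathbb{R}^N$ into blocks $\bz_1,\dots,\bz_p\in\mathbb{R}^n$. We write $\nm{\bz}_{2,q}$ for the $\ell_q$ norm of $(\nm{\bz_1}_2,\dots,\nm{\bz_p}_2)$. The Cauchy--Schwarz inequality in each block gives $\langle\bz,\bu\rangle\le\nm{\bz}_{2,1}\nm{\bu}_{2,\infty}$.

Fix an integer $1\le k\le p$ and an exponent $q\in(1,\infty]$, with $1/q=0$ and $q/(q-1)=1$ when $q=\infty$. A vector with at most $k$ non-zero blocks is called block $k$-sparse. Let $\phi_k(\bx)$ be the sum of the $p-k$ smallest block norms $\nm{\bx_i}_2$. This is the mixed $\ell_2/\ell_1$ distance from $\bx$ to the block $k$-sparse vectors.

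\begin{definition}[\cite{WZY}]
The $q$-ratio block sparsity of $\bz\ne\mathbf{0}$ and the $q$-ratio BCMSV of $A$ at level $s\ge1$ are
\begin{align*}
k_q(\bz)=\left(\frac{\nm{\bz}_{2,1}}{\nm{\bz}_{2,q}}\right)^{\frac{q}{q-1}},\qquad
\beta_{q,s}(A)=\min_{\bz\neq\mathbf{0},\ k_q(\bz)\le s}\frac{\nm{A\bz}_2}{\nm{\bz}_{2,q}}.
\end{align*}
\end{definition}

For $t\ge1$ we abbreviate $\beta_{[t]}=\beta_{q,\,t^{q/(q-1)}k}(A)$. Directly from the definition,
\begin{align}
\nm{\bz}_{2,1}\le t\,k^{1-1/q}\nm{\bz}_{2,q}\quad\Longrightarrow\quad\beta_{[t]}\nm{\bz}_{2,q}\le\nm{A\bz}_2. \label{beta}
\end{align}

The quantity that carries the proof is half of the gap in the triangle inequality.

\begin{definition}
The block cancellation between $\bx,\bh\in\mathbb{R}^N$ is
\begin{align*}
d(\bx,\bh)=\tfrac12\big(\nm{\bx}_{2,1}+\nm{\bh}_{2,1}-\nm{\bx+\bh}_{2,1}\big).
\end{align*}
\end{definition}

In each block, no more can cancel than the smaller of the two vectors contains. This has the following consequences.

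\begin{proposition}\label{prop}
For all $\bx,\bh\in\mathbb{R}^N$,
\begin{align}
d(\bx,\bh)\le\nm{\bh}_{2,1}\qquad\text{and}\qquad d(\bx,\bh)\le k^{1-1/q}\nm{\bh}_{2,q}+\phi_k(\bx). \label{upper}
\end{align}
\end{proposition}

\noindent\emph{Remark 1.} These estimates are not new. The blockwise inequality behind them occurs in the proof of \cite[Lemma 3.1]{LPTG}, and the second one is a block form of \cite[Lemma 4.15]{FR} followed by H\"older's inequality. The Appendix includes their proof.

\section{Recovery error bounds}

Given data (\ref{model}) and parameters $\zeta,\mu\ge0$, with $\mu>0$ for the group lasso, the three programs are
\begin{align*}
\text{BBP:}\quad&\min_{\bz\in\mathbb{R}^N}\ \nm{\bz}_{2,1}\quad\text{s.t.}\quad\nm{\by-A\bz}_2\le\zeta,\\
\text{BDS:}\quad&\min_{\bz\in\mathbb{R}^N}\ \nm{\bz}_{2,1}\quad\text{s.t.}\quad\nm{A^T(\by-A\bz)}_{2,\infty}\le\mu,\\
\text{Group lasso:}\quad&\min_{\bz\in\mathbb{R}^N}\ \tfrac12\nm{\by-A\bz}_2^2+\mu\nm{\bz}_{2,1}.
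\end{align*}
Each BCMSV in a denominator is assumed to be positive, since the bound is void otherwise. We begin with exactly block sparse signals.

\begin{theorem}\label{sparse}
Let $\bx$ be block $k$-sparse and let $q\in(1,\infty]$.

\noindent 1) For noise with $\nm{\be}_2\le\zeta$, every BBP solution $\hx$ satisfies
\begin{align*}
\nm{\hx-\bx}_{2,q}\le\frac{2\zeta}{\beta_{[2]}},\qquad
\nm{\hx-\bx}_{2,1}\le\frac{4k^{1-1/q}\zeta}{\beta_{[2]}}.
\end{align*}
2) For noise with $\nm{A^T\be}_{2,\infty}\le\mu$, every BDS solution $\hx$ satisfies
\begin{align*}
\nm{\hx-\bx}_{2,q}\le\frac{4k^{1-1/q}\mu}{\beta_{[2]}^2},\qquad
\nm{\hx-\bx}_{2,1}\le\frac{8k^{2-2/q}\mu}{\beta_{[2]}^2}.
\end{align*}
3) For $\kappa\in(0,1)$ and noise with $\nm{A^T\be}_{2,\infty}\le\kappa\mu$, every group lasso solution $\hx$ satisfies
\begin{align}
\nm{\hx-\bx}_{2,q}\le(1+\kappa)\frac{2k^{1-1/q}\mu}{\beta_{[2/(1-\kappa)]}^2},\qquad
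\nm{\hx-\bx}_{2,1}\le\frac{1+\kappa}{1-\kappa}\cdot\frac{4k^{2-2/q}\mu}{\beta_{[2/(1-\kappa)]}^2}. \label{gl}
\end{align}
\end{theorem}

For block compressible signals, the index $t$ of $\beta_{[t]}$ is doubled and a term in $\phi_k(\bx)$ appears.

\begin{theorem}\label{compressible}
Let $\bx\in\mathbb{R}^N$ be arbitrary and let $q\in(1,\infty]$.

\noindent 1) For noise with $\nm{\be}_2\le\zeta$, every BBP solution $\hx$ satisfies
\begin{align*}
\nm{\hx-\bx}_{2,q}\le\frac{2\zeta}{\beta_{[4]}}+k^{1/q-1}\phi_k(\bx),\qquad
\nm{\hx-\bx}_{2,1}\le\frac{4k^{1-1/q}\zeta}{\beta_{[4]}}+4\phi_k(\bx).
\end{align*}
2) For noise with $\nm{A^T\be}_{2,\infty}\le\mu$, every BDS solution $\hx$ satisfies
\begin{align*}
\nm{\hx-\bx}_{2,q}\le\frac{8k^{1-1/q}\mu}{\beta_{[4]}^2}+k^{1/q-1}\phi_k(\bx),\qquad
\nm{\hx-\bx}_{2,1}\le\frac{16k^{2-2/q}\mu}{\beta_{[4]}^2}+4\phi_k(\bx).
\end{align*}
3) For $\kappa\in(0,1)$ and noise with $\nm{A^T\be}_{2,\infty}\le\kappa\mu$, every group lasso solution $\hx$ satisfies
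\begin{align*}
\nm{\hx-\bx}_{2,q}&\le(1+\kappa)\frac{4k^{1-1/q}\mu}{\beta_{[4/(1-\kappa)]}^2}+k^{1/q-1}\phi_k(\bx),\\
\nm{\hx-\bx}_{2,1}&\le\frac{1+\kappa}{1-\kappa}\cdot\frac{8k^{2-2/q}\mu}{\beta_{[4/(1-\kappa)]}^2}+\frac{4}{1-\kappa}\phi_k(\bx).
\end{align*}
\end{theorem}

\noindent\emph{Remark 2.} Parts 1) and 2) are exactly those of \cite[Theorems 1 and 2]{WZY}. In part 3), the hypotheses, the BCMSVs and the terms in $\phi_k(\bx)$ are the same as there, and each term in $\mu$ is $1-\kappa$ times the original one. All twelve inequalities of \cite{WZY} thus follow.\bigskip

\noindent\emph{Remark 3.} The proof uses only that $\hx$ is feasible and that its objective value is at most that of $\bx$. Both theorems hold for every such point. In particular, they remain true if the programs are restricted to an arbitrary set containing $\bx$, for example by sign or integrality constraints.\bigskip

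\noindent\emph{Remark 4.} In the generality of Remark 3, the constant $2(1+\kappa)$ in (\ref{gl}) cannot be lowered. Take $A=I$ and $q=2$, so that every BCMSV equals $1$. Let $\bu$ have $k$ blocks of norm one and all other blocks zero, and put $\bx=2(1+\kappa)\mu\bu$, $\be=-\kappa\mu\bu$ and $\hx=\mathbf{0}$. The group lasso objective equals $k(2+\kappa)^2\mu^2/2$ at both $\bx$ and $\hx$, and $\nm{\hx-\bx}_2=2(1+\kappa)\sqrt{k}\,\mu$.

\section{Comparing the proofs}

The shortest earlier route that we know is that of \cite{CM} together with \cite{Zh}. It is written for $q=2$, but adapts to other $q$. Table \ref{tab} sets it beside the proof in \cite{WZY} and the present one. Here $\bh=\hx-\bx$, and the cone inequality means the bound on $\nm{\bh}_{2,1}$ in terms of $\nm{\bh}_{2,q}$ and $\phi_k(\bx)$.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & \cite{WZY} & \cite{CM} with \cite{Zh} & This paper\\
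\midrule
First-order optimality condition & used & used & not used\\
Subdifferential of the norm & used & used & not used\\
Derivations of the cone inequality & four & one per program & one\\
Arguments invoking the condition on $A$ & six & one per program & one\\
\bottomrule
\end{tabular}
\caption{Ingredients of the three proofs.}\label{tab}
\end{table}

The main difference lies in the first two rows. When comparing group lasso objective values, \cite{Zh,WZY} discard the term $\nm{A\bh}_2^2$. They then need a second argument to bound it, and use subgradients to show that $\nm{A^T(\by-A\hx)}_{2,\infty}\le\mu$. Our proof does not contain this step in another form: in the example of Remark 4, to which the proof applies, the left side equals $(2+\kappa)\mu$.

Keeping the quadratic term is customary in statistics \cite{BRT,LPTG}. With $d=d(\bx,\bh)$, it leads to
\begin{align*}
\nm{A\bh}_2^2+2(1-\kappa)\mu\nm{\bh}_{2,1}\le4\mu d,
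\end{align*}
which for $\kappa=1/2$ is in the proof of \cite[Lemma 3.1]{LPTG}. Dropping the second term, as is done in \cite{LPTG} to bound the prediction error, would put $4$ in place of $2(1+\kappa)$ in (\ref{gl}). That is weaker than the constant $2(1+\kappa)/(1-\kappa)$ of \cite{WZY} when $\kappa<1/3$. We instead use $\nm{\bh}_{2,1}\ge d$ and obtain $\nm{A\bh}_2^2\le2(1+\kappa)\mu d$, which suffices for every $\kappa$. What we add to the known ingredients is this observation, together with the use of $d$ as the common quantity for all three programs. The final reduction, which sets aside errors already smaller than the approximation term, is the one in \cite{Zh}.

\section{Conclusion}

The BCMSV error bounds of Wang, Zhou and Yu follow from estimating the block cancellation in two directions. Compressibility of the signal bounds it from above, and one comparison with the true signal bounds it from below. This proves the block sparse and block compressible cases together, removes the subgradient analysis, and improves the group lasso constants. We have not tried to find the best constants for exact minimizers.

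\section*{Appendix - Proofs}

\begin{proof}[Proof of Proposition \ref{prop}]
Since $\nm{\bx_i+\bh_i}_2\ge\big|\nm{\bx_i}_2-\nm{\bh_i}_2\big|$ for each $i$,
\begin{align*}
d(\bx,\bh)\le\sum_{i=1}^p\min\{\nm{\bx_i}_2,\nm{\bh_i}_2\}\le\nm{\bh}_{2,1}.
\end{align*}
In the sum, the indices of the $k$ largest blocks of $\bx$ contribute at most $k^{1-1/q}\nm{\bh}_{2,q}$ by H\"older's inequality, and the other indices contribute at most $\phi_k(\bx)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{sparse} and \ref{compressible}]
Write $\bh=\hx-\bx$, $d=d(\bx,\bh)$ and $r=k^{1-1/q}$, and set $\kappa=0$ for the BBP and the BDS. By definition, $\nm{\bx}_{2,1}-\nm{\hx}_{2,1}=2d-\nm{\bh}_{2,1}$.\bigskip

\noindent\emph{Step 1}: Compare $\hx$ with $\bx$ to obtain
\begin{align}
(1-\kappa)\nm{\bh}_{2,1}\le2d,\qquad
\nm{A\bh}_2^2\le
\begin{cases}
4\zeta^2&\text{(BBP)},\\
4\mu d&\text{(BDS)},\\
2(1+\kappa)\mu d&\text{(group lasso)}.
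\end{cases}\label{lower}
\end{align}

In the BBP and the BDS, $\bx$ is feasible. Hence $\nm{\hx}_{2,1}\le\nm{\bx}_{2,1}$, that is, $\nm{\bh}_{2,1}\le2d$. Also, $A\bh=(\by-A\bx)-(\by-A\hx)$ is the difference of the residuals of two feasible points. This gives $\nm{A\bh}_2\le2\zeta$ for the BBP, and $\nm{A\bh}_2^2=\langle\bh,A^TA\bh\rangle\le2\mu\nm{\bh}_{2,1}\le4\mu d$ for the BDS.

In the group lasso, $\frac12\nm{\be-A\bh}_2^2+\mu\nm{\hx}_{2,1}\le\frac12\nm{\be}_2^2+\mu\nm{\bx}_{2,1}$. Expand the square, then use the noise bound, and then $d\le\nm{\bh}_{2,1}$:
\begin{align*}
0\le\frac{\nm{A\bh}_2^2}{2\mu}\le\frac{\langle\bh,A^T\be\rangle}{\mu}+2d-\nm{\bh}_{2,1}\le2d-(1-\kappa)\nm{\bh}_{2,1}\le(1+\kappa)d.
\end{align*}
This chain contains both claims in (\ref{lower}).\bigskip

\noindent\emph{Step 2}: Apply the BCMSV. By (\ref{lower}) and (\ref{upper}),
\begin{align*}
\nm{\bh}_{2,1}\le\frac{2}{1-\kappa}\big(r\nm{\bh}_{2,q}+\phi_k(\bx)\big),
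\end{align*}
which turns each stated bound on $\nm{\bh}_{2,q}$ into the stated bound on $\nm{\bh}_{2,1}$. It remains to bound $\nm{\bh}_{2,q}$ when $\bh\ne\mathbf{0}$.

Put $c=1$ in Theorem \ref{sparse}, where $\phi_k(\bx)=0$. Put $c=2$ in Theorem \ref{compressible}, where we may assume $\phi_k(\bx)\le r\nm{\bh}_{2,q}$, since otherwise the term $\phi_k(\bx)/r$ alone bounds $\nm{\bh}_{2,q}$. In both cases (\ref{upper}) gives $d\le cr\nm{\bh}_{2,q}$. Substitute this in (\ref{lower}). The first inequality shows that (\ref{beta}) applies to $\bh$ with $t=2c/(1-\kappa)$, and the second then yields
\begin{align*}
\beta_{[2c/(1-\kappa)]}^2\nm{\bh}_{2,q}^2\le\nm{A\bh}_2^2\le
\begin{cases}
4\zeta^2&\text{(BBP)},\\
4c\,r\mu\,\nm{\bh}_{2,q}&\text{(BDS)},\\
2c(1+\kappa)\,r\mu\,\nm{\bh}_{2,q}&\text{(group lasso)}.
\end{cases}
\end{align*}
Taking square roots in the first case and dividing by $\nm{\bh}_{2,q}$ in the other two gives the stated bounds.
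\end{proof}

\end{document}
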